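\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\C{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ff{\varphi}
\def\la{\lambda}
\def\si{\sigma}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Greedy expansions with arbitrary prescribed coefficients in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gradient Greedy Algorithm minimizes a smooth convex function by adding one element of a dictionary at a time, with coefficients fixed in advance. Temlyakov gave sufficient conditions for its convergence, and a rate for a special sequence of coefficients. We find the order of its worst-case error for every sequence of coefficients and at every iteration, for functions with a modulus of smoothness of power type $q\in(1,2]$. The error is equivalent to the solution of a nonlinear scalar recursion, with constants that depend only on $q$ and the weakness parameter $t$. One function attains the bound at all iterations simultaneously. This yields a necessary and sufficient condition for convergence, with no monotonicity or regularity assumption on the coefficients. The condition is not a summability condition on the $q$th powers of the coefficients. It is governed by power means of order $1/(1+t)$, and the class of admissible sequences grows strictly with $t$.
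\end{abstract}

\section{Introduction}

We consider the problem of finding sparse approximate solutions of
$$
\inf_{x\in X}E(x),
$$
where $E$ is a convex function on a real Banach space $X$. Our setting is that of Temlyakov \cite{T}. A set $\D\subset X$ is a (symmetric) dictionary if it lies in the unit ball, $\D=-\D$, and its span is dense. Its closed convex hull is denoted by $A_1(\D)$.

Let $q\in(1,2]$, $p:=q/(q-1)$ and $\gamma>0$. We write $E\in\cE(q,\gamma)$ if $E$ is convex and continuous and its modulus of smoothness is at most $\gamma u^q$, that is,
$$
E(x+h)+E(x-h)-2E(x)\le 2\gamma\|h\|^q,\qquad x,h\in X.
$$
Such a function is Fr\'echet differentiable, and (see Lemma 1.1 of \cite{T})
\begin{equation}\label{smooth}
0\le E(x+h)-E(x)-\<E'(x),h\>\le 2\gamma\|h\|^q .
\end{equation}
Put $E_\D(x):=\sup_{g\in\D}\<-E'(x),g\>$. Let $t\in(0,1]$, and let $\C=\{c_m\}_{m\ge1}$ be a sequence of positive numbers.

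\medskip
{\bf Gradient Greedy Algorithm (GGA($t,\C$)).} Start from $G_0:=0$. For $m\ge1$:

(1) select $\ff_m\in\D$ with $\<-E'(G_{m-1}),\ff_m\>\ge tE_\D(G_{m-1})$;

(2) put $G_m:=G_{m-1}+c_m\ff_m$.
\medskip

Any sequence obtained in this way is called a realization. Special cases are greedy coordinate descent, gradient boosting, and normalized steepest descent in an arbitrary norm, each run with a given schedule of step lengths. Expansions with prescribed coefficients were introduced in \cite{T07}. Theorems 3.1 and 4.1 of \cite{T} give the following.

\begin{Theorem}[\cite{T}]\label{T0}
Let $E\in\cE(q,\gamma)$ have bounded level sets. If $c_k\le1$, $\sum c_k=\infty$ and $\gamma\sum c_k^q\le1$, then $E(G_m)\to\inf E$. If $c_k=ck^{-(1+t)/(q+t)}$ with $c$ small enough, then $E(G_m)-\inf_{A_1(\D)}E\le Cm^{-r}$ for every $r<t(q-1)/(q+t)$.
\end{Theorem}

Conditions of the same kind, with $q=2$, were used for boosting by Zhang and Yu \cite{ZY}. For the expansion of an element of a Hilbert space, Valiullin and Valiullin \cite{VV} showed that square summability can be replaced by $c_k=o(k^{-1/2})$, and that convergence can fail if $c_k\asymp k^{-1/2}$. For adaptive coefficients there are faster rates that involve the radius of a level set in the norm generated by $A_1(\D)$ (see \cite{L}), and the exact exponent of matching pursuit was found in \cite{KS}. The weakness sequences for which the Weak Greedy Algorithm converges in a Hilbert space are completely described \cite{T02,N}. We know of no such description for sequences of coefficients.

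We answer two questions for an arbitrary $\C$: how large can the error be at the $m$th iteration, and when does it have to tend to zero? Set
$$
c_0:=1,\qquad S_{-1}:=0,\qquad S_m:=c_0+\dots+c_m .
$$
Define $z_m=z_m(\C,q,t)$ by $z_{-1}:=0$ and
\begin{equation}\label{rec}
z_m+tc_m\max_{-1\le i<m}\frac{z_m-z_i}{S_m-S_i}=z_{m-1}+c_m^q,\qquad m\ge0 .
\end{equation}
Solving for $z_m$, we get the explicit form
$$
z_m=\min_{-1\le i<m}\frac{(S_m-S_i)(z_{m-1}+c_m^q)+tc_mz_i}{S_m-S_i+tc_m}>0 .
$$
Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ depend only on $q$ and $t$. Our main result is the following.

\begin{Theorem}\label{T1}
Let $q\in(1,2]$, $t\in(0,1]$, and let $\C$ be any sequence of positive numbers.

{\rm(i)} If $E\in\cE(q,\gamma)$ has a minimizer in $A_1(\D)$, then every realization of the GGA($t,\C$) satisfies
$$
E(G_m)-\min E\le10\gamma z_m,\qquad m\ge0 .
$$

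{\rm(ii)} Let $X=\ell_1$ and $\D=\{\pm e_k\}_{k\ge0}$. There exist $E\in\cE(q,\gamma)$ with a minimizer in $\D$ and a realization of the GGA($t,\C$) such that
$$
E(G_m)-\min E\gtrsim\gamma z_m\qquad\text{for all } m\ge0 .
$$
For every $N$, the same bound for $m\le N$ is attained by a function on $\ell_1^{N+1}$ with bounded level sets.
\end{Theorem}

\begin{Theorem}\label{T2}
The relation $E(G_m)\to\inf E$ holds for all $X$, all $\D$, all $E\in\cE(q,\gamma)$ and all realizations of the GGA($t,\C$) if and only if $z_m\to0$.
\end{Theorem}

In this case we say that the GGA($t,\C$) always converges. Two comments on the scope of these theorems are in order. The lower bound concerns one realization, so ties in step (1) are resolved unfavorably. Also, Theorem \ref{T2} does not assume bounded level sets, and the example in $\ell_1$ does not have them. For functions with bounded level sets and a minimizer in $A_1(\D)$, Theorem \ref{T1} shows that $z_m\to0$ is equivalent to convergence uniformly over the class.

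The next theorem gives the size of $z_m$ in closed form, up to the difference between a weak and a strong quasi-norm. Let
$$
I_k:=(S_{k-1},S_k],\qquad \nu(s):=c_k^{q-1}\ \ (s\in I_k),\qquad \nu(s):=0\ \ (s\le0),
$$
and $\theta:=1/(1+t)$. For an interval $J$ put
$$
\|\nu\|_{L_\theta(J)}:=\Big(\int_J\nu^\theta\Big)^{1+t},\qquad
\|\nu\|_{L_{\theta,\infty}(J)}:=\sup_{\si>0}\si\,|\{s\in J:\nu(s)\ge\si\}|^{1+t}.
$$

\begin{Theorem}\label{T3}
Let $J_n:=(S_m-2^n,S_m]$. Then
$$
\sum_{n\in\mathbb Z}2^{-nt}\|\nu\|_{L_{\theta,\infty}(J_n)}\lesssim z_m\lesssim
\sum_{n\in\mathbb Z}2^{-nt}\|\nu\|_{L_{\theta}(J_n)} .
$$
\end{Theorem}

Since $\theta<1$, isolated large coefficients do much less harm than their contribution to $\sum c_k^q=\int\nu$ suggests. For them the critical exponent is $q+t$.

\begin{Corollary}\label{C1}
Let $\alpha\in(0,1)$. Let $\C$ consist of consecutive blocks, the $k$th block being one coefficient $k^{-\alpha}$ followed by $2^k$ coefficients $2^{-k}$. Then the GGA($t,\C$) always converges if and only if $\alpha(q+t)>1$. Thus, for every $t_0\in(0,1)$, there is a $\C$ for which the GGA($t,\C$) always converges exactly when $t>t_0$.
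\end{Corollary}

This effect is absent for monotone sequences, where the recursion is linear.

\begin{Corollary}\label{C2}
If $1\ge c_1\ge c_2\ge\dots$, then $z_m\asymp S_m^{-t}\sum_{k=0}^mS_k^tc_k^q$, and the GGA($t,\C$) always converges if and only if $\sum c_k=\infty$ and $kc_k^q\to0$. For every $\C$, monotone or not, $z_m\gtrsim(m+1)^{-t(q-1)/(q+t)}$.
\end{Corollary}

The upper bound combines the argument of \cite{T} with a comparison of $G_m$ to all earlier approximants. The latter idea is known from the analysis of the last iterate of subgradient methods \cite{SZ}. Most of the paper is devoted to the lower bound. Building a worst case from prescribed values and gradients is standard in Euclidean spaces \cite{THG}, and smoothed maxima were used for lower bounds in \cite{GN}. We use the fact that convex envelopes inherit smoothness in the same way as \cite{ALM}; see also \cite{KK}. These tools alone do not give constants independent of the dimension in $\ell_1$. We obtain such constants from a packing condition (Section 4), which we verify for an arbitrary $\C$ in Section 5.

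\section{Rate of convergence of the GGA($t,\C$): the upper bound}

We prove a slightly more general statement, which is needed for Theorem \ref{T2}.

\begin{Theorem}\label{T4}
Let $E\in\cE(q,\gamma)$, $M\ge1$ and $f/M\in A_1(\D)$. Then every realization of the GGA($t,\C$) satisfies
$$
E(G_m)-E(f)\le C_0Mz_m,\qquad C_0:=\max\{10\gamma,\,2(E(0)-E(f))\}.
$$
\end{Theorem}

\begin{proof}
Let $a_m:=E(G_m)-E(f)$. For $g\in\D$ and $m\ge1$, convexity and (\ref{smooth}) at $G_{m-1}$ give
$$
c_m\<E'(G_m),g\>\le E(G_m+c_mg)-E(G_m)\le c_m\<E'(G_{m-1}),g\>+2\gamma(2c_m)^q .
$$
Hence $E_\D(G_m)\le E_\D(G_{m-1})+8\gamma c_m^{q-1}$. By (\ref{smooth}) and the greedy step, $a_m\le a_{m-1}-tc_mE_\D(G_{m-1})+2\gamma c_m^q$. Therefore
\begin{equation}\label{step}
a_m+tc_mE_\D(G_m)\le a_{m-1}+10\gamma c_m^q .
\end{equation}
Convexity also yields
\begin{equation}\label{back}
a_m-a_i\le(S_m-S_i)E_\D(G_m)\ \ (0\le i<m),\qquad a_m\le(S_m+M-1)E_\D(G_m).
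\end{equation}

The numbers $M_m:=MS_m/(S_m+M-1)$ do not decrease, and $1=M_0\le M_m\le M$. We show by induction that $a_m\le C_0M_mz_m$. This holds for $m=0$ since $z_0=\theta\ge1/2$. Let $m\ge1$, let $i$ attain the maximum in (\ref{rec}), and put $u:=c_m/(S_m-S_i)$. Then
$$
(1+tu)z_m=z_{m-1}+c_m^q+tuz_i .
$$
If $i\ge0$, then (\ref{step}) and (\ref{back}) give
$$
(1+tu)a_m\le a_{m-1}+10\gamma c_m^q+tua_i\le C_0M_{m-1}(1+tu)z_m .
$$
If $i=-1$, they give $(1+tv)a_m\le C_0M_{m-1}(1+tu)z_m$ with $v:=c_m/(S_m+M-1)\le u$. The function $(1+tu)(1-u)$ decreases for $u\ge0$, so
$$
\frac{1+tu}{1+tv}\le\frac{1-v}{1-u}=\frac{M_m}{M_{m-1}} .
$$
This completes the induction.
\end{proof}

If $f\in A_1(\D)$ is a minimizer, then $E(0)-E(f)\le2\gamma$ by (\ref{smooth}), and Theorem \ref{T1}(i) follows.

\section{Properties of the sequence $z_m$}

It is convenient to treat the sum of the coefficients as a continuous variable. The points $S_m$, $m\ge-1$, will be called \emph{nodes}. For a Lipschitz function $y$ on $[0,T]$ and $\si\ge0$ define
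$$
y^*(s):=\sup_{0\le a<s}\frac{y(s)-y(a)}{s-a},\qquad
L_\si y(s):=\min_{0\le a\le s}\big(y(a)+\si(s-a)\big).
$$
Clearly $y'\le y^*$ a.e. The set $\{y^*>\si\}=\{L_\si y<y\}$ is open, and $L_\si y(s)-\si s$ is locally constant on it. On its complement $L_\si y=y$. Thus, almost everywhere,
\begin{equation}\label{L}
(L_\si y)'=\si\ \text{ on }\{y^*>\si\},\qquad (L_\si y)'=y'\ \text{ on }\{y^*\le\si\}.
\end{equation}
We call $y$ \emph{admissible} if $y(0)=0$, $y\ge0$ and $\inf y^*>0$. The following lemma is the source of the exponent $1/(1+t)$.

\begin{Lemma}\label{pot}
Let $y$ be admissible, $w:=y^*$, $\tau>0$, $\vartheta:=1/(1+\tau)$, and
$$
h:=\vartheta w^{\vartheta-1}(y'+\tau w).
$$
Then the following hold for $0\le a<s\le T$.

{\rm(i)} $\int_a^sh\le w(s)^\vartheta(s-a)$, with equality if $y(s)-y(a)=w(s)(s-a)$.

{\rm(ii)} If $y(a)=\min_{[a,s]}y$, then $\int_a^sh\ge\vartheta w(s)^{\vartheta-1}(y(s)-y(a))$.
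\end{Lemma}

\begin{proof}
Put $\Delta_\si:=L_\si y(s)-L_\si y(a)$ and $v:=w(s)$. By (\ref{L}) and Fubini's theorem,
$$
\int_a^sh=\vartheta(1-\vartheta)\int_0^\infty\Delta_\si\,\si^{\vartheta-2}\,d\si .
$$
Note also that $\vartheta(1-\vartheta)\int_0^\infty\min(\si,v)\si^{\vartheta-2}d\si=v^\vartheta$.

We always have $\Delta_\si\le\si(s-a)$. For $\si\ge v$ we have $L_\si y(s)=y(s)$, whence
\begin{equation}\label{Del}
y(s)-y(a)\le\Delta_\si\le\Delta_v\le v(s-a).
\end{equation}
This proves the inequality in (i). Suppose that $y(s)-y(a)=v(s-a)$. Then (\ref{Del}) consists of equalities. Moreover, $y(b)\ge y(a)+v(b-a)$ for $b\in[a,s]$. So for $\si\le v$ the minimum defining $L_\si y(s)$ is attained in $[0,a]$, and $\Delta_\si=\si(s-a)$. This gives equality in (i). Under the assumption of (ii), $\Delta_\si\ge0$ for all $\si$, and it remains to integrate the left inequality in (\ref{Del}) over $\si\ge v$.
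\end{proof}

Let $z(s)$ be the piecewise linear function with $z(S_m)=z_m$. It is admissible on each $[0,S_N]$.

\begin{Lemma}\label{cont}
We have $\nu\le z'+tz^*\le3\nu$ a.e. If $y$ is Lipschitz on $[0,S_N]$, $y(0)=0$ and $y'+ty^*\ge\nu$ a.e., then $z\le3y$.
\end{Lemma}

\begin{proof}
The supremum defining $z^*$ is always attained at a node. Let $s\in I_m$ and $\zeta:=z^*(S_m)>0$. By (\ref{rec}), $z'=\nu-t\zeta$ on $I_m$. In particular $z'\le\nu$. Since $z'\le\zeta$ on $I_m$, the node that is optimal for $S_m$ shows that $z^*(s)\ge\zeta$. This is the lower estimate.

Let $\si:=z^*(s)$ be attained at the node $s-\ell$. Since $z'\le\nu$, we have $\si\le\max(\ell,c_m)^{q-1}$. If $\ell\le c_m$, then $\si\le\nu(s)$. Let $\ell>c_m$. From
$$
\si\ell+z'\cdot(S_m-s)=z_m-z(s-\ell)\le\zeta\,(\ell+S_m-s)
$$
and $\zeta-z'\le2\zeta\le2\si$ we get $\si-\zeta\le2\si c_m/\ell\le2\ell^{q-2}c_m\le2\nu(s)$. In both cases $z'+t\si\le3\nu$.

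For the last claim put $u:=z/3-y$ and $\bar u(s):=\max_{[0,s]}u$. Where $u<\bar u$, the function $\bar u$ is locally constant. Where $u=\bar u$, we have $z^*/3\ge y^*$, so that $\bar u'=u'\le0$ a.e.\ on this set. Hence $\bar u=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{pot} to $z$ with $\tau=t$. Lemma \ref{cont} gives $\nu\le z'+tw\le\min(3\nu,2w)$. Therefore $0\le h\le3\nu^\theta$ and $\nu\le2w$. Extend $h$ by zero to $s\le0$.

Choose nodes $S_m=s_0>s_1>\dots>s_l=0$ such that $w(s_k)=z^*(s_k)$ is attained at $s_{k+1}$. Then $w(s_{k+1})\le w(s_k)$ for $k<l-1$. Let $u_k:=S_m-s_k$. Put $g:=w(s_k)$ on $[u_k,u_{k+1})$ and $g:=0$ on $[S_m,\infty)$. The function $g$ is nonincreasing and $\int g=z_m$. By Lemma \ref{pot}(i),
\begin{equation}\label{Phi}
\int_{S_m-u}^{S_m}h\le\Phi(u):=\int_0^ug^\theta,\qquad\text{with equality for } u=u_k .
\end{equation}

If $u_{k+1}\in(2^{n-1},2^n]$, then on $[u_k,u_{k+1})$
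$$
g^\theta\le\Phi(u_{k+1})/u_{k+1}\le6\cdot2^{-n}\int_{J_n}\nu^\theta .
$$
For a given $n$ these intervals have total length at most $2^n$. Summing over $n$, we get the upper estimate.

Now let $u=2^n$ and $s\in J_n$, $s>0$. By Lemma \ref{pot}(i), $w(s)^\theta$ is the average of $h$ over some interval $[a,s]$. If $a\ge S_m-2u$, this average is at most the Hardy--Littlewood maximal function at $s$ of the restriction of $h$ to $J_{n+1}$. Otherwise $s-a\ge(S_m-a)/2$, and the average is at most $2\Phi(u)/u$, by (\ref{Phi}) and the concavity of $\Phi$. The weak type $(1,1)$ inequality and $\nu\le2w$ now give
$$
\|\nu\|^\theta_{L_{\theta,\infty}(J_n)}\lesssim\Phi(2u)+\Phi(u)\lesssim\Phi(2^n).
$$
By Hardy's inequality in $L_{1+t}$,
$$
\sum_n2^{-nt}\Phi(2^n)^{1+t}\le2\int_0^\infty\Big(\frac{\Phi(u)}u\Big)^{1+t}du\lesssim\int g=z_m .
$$
This proves the lower estimate.
\end{proof}

\section{Smoothing of a maximum of convex functions}

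In this section the space is $\ell_1^{N+1}$, and no constant depends on $N$. We work with the property
\begin{equation}\label{sc}
V(x+h)+V(x-h)\le2V(x)+C\|h\|^q\qquad\text{for all }x,h,
\end{equation}
where $V$ need not be convex. Put $\la(\si):=\si^{p-1}$, so that $\la$ is the inverse of $u\mapsto u^{q-1}$.

Suppose that $P$ is convex, is $\si$-Lipschitz, and satisfies (\ref{sc}) with $C\ge1$. Then for any $x,h$ there is a number $\xi$ such that
\begin{equation}\label{xi}
P(x\pm h)\le P(x)\pm\xi+C\|h\|^q,\qquad \xi^2\le\si^p\|h\|^q .
\end{equation}
Indeed, take $\xi=\<P'(x),h\>$ if $\|h\|\le\la(\si)$. Otherwise $\si\|h\|\le\|h\|^q$, and we take $\xi=0$.

\begin{Lemma}\label{major}
There is an absolute constant $C_*\ge1$ with the following property. Let $Q_0,\dots,Q_n$ be convex functions satisfying (\ref{sc}) with a constant $\Lambda\ge1$, and let $Q_i$ be $\si_i$-Lipschitz. Let the numbers $\omega_i\ge0$ satisfy
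\begin{equation}\label{pack}
\sum_{i:\,\omega_i\le r}\si_i^{4p}\le\Lambda r^4\qquad\text{for all } r>0 .
\end{equation}
Then there is a function $U\ge\max_iQ_i$ that satisfies (\ref{sc}) with a constant $C(\Lambda)$, and such that $U(x)=Q_0(x)$ whenever $Q_i(x)\le Q_0(x)-C_*(\omega_0+\omega_i)$ for all $i\ge1$.
\end{Lemma}

\begin{proof}
Let $\phi(v,r,\omega):=v_+^8/(r^7+\omega^6r)$ for $r>0$. This function is homogeneous of degree one, and
$$
\min_v\big(2r+\phi(v,r,1)-v\big)=2r-7\cdot8^{-8/7}(r^7+r)^{1/7}.
$$
The right side tends to $0$ through negative values as $r\to0$, and to $\infty$ as $r\to\infty$. Hence there are absolute constants $c_*,v_*,r_*>0$ such that
$$
\inf_{v,r}\big(2r+\phi(v,r,\omega)-v\big)=-c_*\omega .
$$
The infimum is attained at $(v_*\omega,r_*\omega)$ if $\omega>0$, and is approached at $v=0$, $r\to0$ if $\omega=0$. Define
$$
U(x):=\inf_{a\in\R,\ r>0}\big(a+2r+\Sigma(x,a,r)\big),\qquad
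\Sigma(x,a,r):=\sum_i\phi\big(Q_i(x)+c_*\omega_i-a,\,r,\,\omega_i\big).
$$
Keeping only the $i$th term of the sum, we see that $U\ge Q_i$. Let $C_*:=\max(1,c_*,v_*)$. If $x$ is as in the statement and $a=Q_0(x)+(c_*-v_*)\omega_0$, then all terms with $i\ge1$ vanish. This gives $U(x)=Q_0(x)$.

It remains to prove (\ref{sc}). Below, $C$ denotes constants depending only on $\Lambda$. Fix $x$ and $h\ne0$, and let $\mu:=\|h\|^q$. Doubling $r$ reduces $\Sigma$ by at least one half. Hence the infimum defining $U(x)$ may be restricted to pairs $(a,r)$ with $\Sigma(x,a,r)\le4r$. Take such a pair and replace $r$ by $\max(r,\mu)$. This preserves the inequality $\Sigma\le4r$ and increases $a+2r+\Sigma$ by at most $2\mu$.

Let $v_i:=Q_i(x)+c_*\omega_i-a$ and $d_i:=r^7+\omega_i^6r$, and let $\xi_i$ be given by (\ref{xi}) for $Q_i$. Split the indices into the groups $\omega_i\le r$ and $2^{k-1}r<\omega_i\le2^kr$, $k\ge1$. Then (\ref{pack}) gives
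$$
\Xi:=\sum_i\frac{\xi_i^8}{d_i}\le\mu^4\sum_i\frac{\si_i^{4p}}{d_i}\le C\frac{\mu^4}{r^3}.
$$
We use the inequality $(v+\xi)_+^8+(v-\xi)_+^8-2v_+^8\le C(v_+^6\xi^2+\xi^8)$ and H\"older's inequality. They yield
$$
\sum_\pm\Sigma(x\pm h,a+\Lambda\mu,r)-2\Sigma(x,a,r)\le C\big((4r)^{3/4}\Xi^{1/4}+\Xi\big)\le C\mu .
$$
Thus $U(x+h)+U(x-h)\le2(a+2r+\Sigma(x,a,r))+C\mu$. Taking the infimum over the original pairs, we obtain (\ref{sc}).
\end{proof}

\begin{Lemma}\label{interp}
Let $\Lambda\ge1$. Let $\{P_i\}$ be a finite family of convex functions satisfying (\ref{sc}) with $C=2$, such that $P_i$ is $\si_i$-Lipschitz and $P:=\max_iP_i\ge0$. Let $\{x_m\}$ be a finite set of points. Suppose that for each $m$ there are $H_m\ge0$ and a set of indices $\cN_m$ such that the gaps $\Gamma_i:=P(x_m)-P_i(x_m)$ have the following properties.

{\rm(a)} $|\cN_m|\le\Lambda$, $\si_i^p\le\Lambda H_m$ for all $i\in\cN_m$, and $\Gamma_i=0$ for some $i\in\cN_m$.

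{\rm(b)} $\Gamma_i\ge(\si_i^p+H_m)/\Lambda$ for all $i\notin\cN_m$.

{\rm(c)} $\sum_{i\notin\cN_m,\ \Gamma_i\le r}\si_i^{4p}\le\Lambda r^4$ for all $r>0$.

\noindent Then there is $E\in\cE(q,C(\Lambda))$ with bounded level sets such that $E\ge P$ and, for every $m$,
$$
E(x_m)\le P(x_m)+H_m,\qquad E'(x_m)\in\operatorname{conv}\{P_i'(x_m):i\in\cN_m\}.
$$
\end{Lemma}

\begin{proof}
Let $\kappa:=1/(2\Lambda^2)$ and
$$
F(x):=\max_\pi\sum_i\pi_i\big(P_i(x)+\kappa\si_i^p(1-\pi_i)\big),
$$
where $\pi$ runs over probability vectors. Let $F_m$ be the same maximum over vectors supported on $\cN_m$. These functions are convex, $F\ge P$, $F\ge F_m$, and $P(x_m)\le F_m(x_m)\le P(x_m)+H_m$.

Let $\pi$ attain $F_m(x)$. At any other vector $\pi'$ supported on $\cN_m$, the concave quadratic expression being maximized is smaller by at least $\kappa\sum\si_i^p(\pi_i'-\pi_i)^2$. By (\ref{xi}),
$$
F_m(x\pm h)\le F_m(x)\pm\sum_i\pi_i\xi_i+\Big(2+\frac{\Lambda}{4\kappa}\Big)\|h\|^q .
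$$
So $F_m$ satisfies (\ref{sc}) with a constant $C(\Lambda)$. Hence it is differentiable, and $F_m'(x)=\sum\pi_iP_i'(x)$. In particular, $F_m$ is $(\Lambda H_m)^{1/p}$-Lipschitz.

Write an arbitrary probability vector as $\pi=(1-u)\pi'+u\pi''$, where $u\in[0,1]$, $\pi'$ is supported on $\cN_m$, and $\pi''$ is supported off $\cN_m$. For $i\in\cN_m$ we have $\pi_i(1-\pi_i)\le(1-u)\pi_i'(1-\pi_i')+u\pi_i'$. It follows that
$$
F\le\max\Big(F_m,\ \max_{i\notin\cN_m}Q_i\Big),\qquad Q_i:=P_i+\kappa\si_i^p+\kappa\Lambda H_m .
$$
By (b), $Q_i(x_m)\le F_m(x_m)-\Gamma_i/2$. Apply Lemma \ref{major} to these $Q_i$, with $F_m$ in the role of $Q_0$ and with
$$
\omega_i:=\Gamma_i/(4C_*),\qquad \omega_0:=H_m/(4C_*\Lambda).
$$
Condition (\ref{pack}) holds with a constant $C(\Lambda)$, by (c) and the Lipschitz bound for $F_m$. We obtain $U_m\ge F$ satisfying (\ref{sc}), with $U_m(x_m)=F_m(x_m)$.

Finally, let
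$$
V(x):=\min_m\Big(U_m(x)+\sqrt{1+\|x-x_m\|_2^2}-1\Big).
$$
The second differences of the square root are at most $\min(\|h\|_2^2,2\|h\|_2)\le2\|h\|^q$, and (\ref{sc}) is preserved under minima. So $V$ satisfies (\ref{sc}) with a constant $C(\Lambda)$. Let $E$ be the convex envelope of $V$: $E(x)$ is the infimum of $\sum\alpha_kV(x^k)$ over finite convex combinations $x=\sum\alpha_kx^k$. Shifting all $x^k$ by $\pm h$ shows that $E$ inherits (\ref{sc}).

Since $V(x)\ge\|x\|_2-\text{const}$, the same is true of $E$, and the level sets of $E$ are bounded. Also $F_m\le F\le E\le V$, with equalities at $x_m$. Therefore $E(x_m)=F_m(x_m)$ and $E'(x_m)=F_m'(x_m)$.
\end{proof}

\section{Rate of convergence of the GGA($t,\C$): the lower bound}

Fix $N$ and work on $[0,S_N]$. The algorithm will select a new coordinate at each iteration, and $E$ will be a smoothed maximum of simple functions. Along the trajectory each of these looks like a tent: it rises with slope $\si$, and then falls with slope $-t\si$ up to a correction coming from curvature. A tent is compatible with the greedy step only after its peak. So we need tents that reach the height $z_m$ at $S_m$, stay well below the maximum before their peaks, and satisfy the packing condition.

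\subsection{The profile}

We first build a function $Y=y_1+y_2$ that will be the upper boundary of the tents. The first summand dominates $z/3$. The second decays slightly faster than the algorithm requires, and this leaves room for smoothing. Let
$$
K:=64t^{-1}(1+2^{p-1})^2,\quad \tau_0:=3t/4,\quad\tau_1:=t,\quad\tau_2:=5t/4,\quad \theta_i:=1/(1+\tau_i).
$$
We define continuous functions $y_1,y_2$ with $y_i(0)=0$, and functions $w_1,w_2$, successively on $I_0,\dots,I_N$. Call $I_m$ \emph{long} if $m=0$ or $Kc_m^{q-1}\ge2w_1(S_{m-1})$, and \emph{short} otherwise. The left endpoints of long intervals are called \emph{anchors}. On a long interval set
$$
y_1'=y_2'=w_1=w_2=K\nu .
$$
On a short interval set
\begin{equation}\label{ode}
y_1'=\nu-\tau_1w_1,\qquad y_2'=-\tau_2w_2,\qquad
w_i(s)=\max_{\text{anchors }a<s}\frac{y_i(s)-y_i(a)}{s-a}.
\end{equation}
These are scalar differential equations with right sides Lipschitz in the unknown, so they have unique solutions. Let $W:=K\nu$ on long intervals and $W:=0$ on short ones.

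A \emph{phase} is the closed interval from the right endpoint of a long interval to the next anchor, or to $S_N$ if there is none. It may be a single point. Every node other than $0$ lies in exactly one phase.

\begin{Lemma}\label{prof}
The functions $y_i$ are admissible, $w_i=y_i^*$, and $w_2\le w_1$. On short intervals $\nu\le tw_1/16$. On each phase the $w_i$ are continuous and strictly decreasing, and are given by the maximum in (\ref{ode}). If $s\le s'$ lie in one phase and $a_1(s)$ is an anchor attaining $w_1(s)$, then
\begin{equation}\label{slow}
s-a_1(s)\ge\la(w_1(s)/K),\qquad w_1(s')\ge w_1(s)\Big(1+\frac{s'-s}{s-a_1(s)}\Big)^{-2}.
\end{equation}
\end{Lemma}

\begin{proof}
We note that the first inequality in (\ref{slow}) follows from $w_1(s)=y_1^*(s)$. Indeed, with $a=a_1(s)$ we then have $y_1(b)\ge y_1(a)+w_1(s)(b-a)$ on $[a,s]$. So the long interval $I_j\subset[a,s]$ that starts at $a$ satisfies $Kc_j^{q-1}\ge w_1(s)$.

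Assume the lemma on $[0,S_{m-1}]$. If $I_m$ is long, then either $m=0$ or the slope $K\nu$ is at least $y_i^*(S_{m-1})$. So $y_i^*=K\nu$ on $I_m$, and all claims extend to $[0,S_m]$.

Let $I_m$ be short, and let $a_i(s)$ attain the maximum in (\ref{ode}). The functions $w_i$ are Lipschitz on the part of the current phase up to $S_m$, and
$$
w_i'(s)=\frac{y_i'(s)-w_i(s)}{s-a_i(s)}\qquad\text{a.e.}
$$
Hence $w_2$ stays positive and strictly decreases. The same holds for $w_1$ on the largest interval $[S_{m-1},s_1]\subset[S_{m-1},S_m]$ on which $w_1\ge16c_m^{q-1}/t$. The anchor $a_1(s)$ minimizes $y_1(a)-w_1(s)a$, so it can only move to the left as $w_1$ decreases. Thus $-w_1'(s')/w_1(s')\le2/(s'-a_1(s))$ for $s<s'\le s_1$ in the phase. Integration gives the second inequality in (\ref{slow}) for $s'\le s_1$.

Take $s=S_{m-1}$. Since $I_m$ is short, $w_1(s)>Kc_m^{q-1}/2$, and so $s-a_1(s)\ge2^{1-p}c_m$. By the choice of $K$ we get $w_1(s_1)>32c_m^{q-1}/t$. Therefore $s_1=S_m$.

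We now know that $y_i$ decreases on all short intervals up to $S_m$, and it is linear on long ones. So for $\si>0$ the minimum of $y_i(a)-\si a$ over $[0,s]$ is attained at $s$ or at an anchor. With $\si=w_i(s)$ this gives $w_i(s)=y_i^*(s)$. Also $y_i(s)>y_i(a_i(s))\ge0$, so $y_i$ is admissible.

Finally, apply Lemma \ref{pot} to $y_i$ with $\tau=\tau_i$. Then $h\ge W^{\theta_1}$ for $i=1$, and $h=W^{\theta_2}$ for $i=2$. Hence
\begin{equation}\label{mass}
w_i(s)\ge\Big(\frac1{s-a}\int_a^sW^{\theta_i}\Big)^{1/\theta_i},\qquad 0\le a<s,
\end{equation}
with equality for $i=2$ and $a=a_2(s)$. Since $\theta_2<\theta_1$, the inequality between power means gives $w_2\le w_1$.
\end{proof}

Define
$$
Y:=y_1+y_2,\qquad R:=w_1+\tfrac54w_2,\qquad H:=R^p=R\,\la(R),\qquad H(0):=0 .
$$
Then $w_1\le R\le\frac94w_1$, and $Y'=\nu-tR$ on short intervals. We have $y_1'+ty_1^*\ge\nu$ a.e., so Lemma \ref{cont} gives
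\begin{equation}\label{Yz}
Y(S_m)\ge z_m/3 .
\end{equation}
We record three consequences of Lemma \ref{prof}.

\smallskip
(P1) If $s$ lies in a phase, then the long interval immediately preceding this phase has length $\gtrsim\la(R(s))$. This holds because $R$ decreases on the phase.

(P2) There is $\kappa_1=\kappa_1(q,t)>0$ such that $R(s')\ge R(s)/3$ whenever $s,s'$ lie in one phase and $0\le s'-s\le\kappa_1\la(R(s))$. This follows from (\ref{slow}).

(P3) If $s$ lies in a phase and $0\le\si\le w_1(s)/2$, then
$$
y_1(s)-L_\si y_1(s)\ge(w_1(s)-\si)(s-a_1(s))\gtrsim H(s).
$$
With $\si=0$ we get $Y(s)\gtrsim H(s)$.
\smallskip

Let $\ell(s,a)$ denote the total length of the long intervals contained in $[s,a]$.

\begin{Lemma}\label{margin}
{\rm(i)} Let $s$ lie in a phase, let $a$ be a node preceding this phase, and let $d:=s-a$. Then, with $\kappa=\kappa(q,t)>0$,
$$
Y(a)-Y(s)+R(s)d\ge\kappa\Big(R(s)\sqrt{\la(R(s))\,d}+H(a)\Big).
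$$

{\rm(ii)} Let $s$ be the right endpoint of a phase, and let $a>s$ be a node. Then
$$
Y(a)-Y(s)+tR(s)(a-s)\gtrsim R(s)\ell(s,a)+H(s)+H(a).
$$
\end{Lemma}

\begin{proof}
(i) Write $R,w_1,w_2$ for the values at $s$, and $\la:=\la(R)$. By (P1), $d\gtrsim\la$. Since $y_2(s)-y_2(a)\le w_2d$, the left side is at least
$$
\Delta+w_2d/4,\qquad\text{where }\ \Delta:=y_1(a)-y_1(s)+w_1d\ge0 .
$$
If $\Delta\ge w_1d/2$, then $\Delta\gtrsim R\sqrt{\la d}$.

Otherwise $y_1(s)-y_1(a)>w_1d/2$. Apply Lemma \ref{pot}(ii) to $y_1$ with $\tau=\tau_0$, starting from a point where $y_1$ attains its minimum on $[a,s]$. On short intervals $y_1'\le-\tau_0y_1^*$, so $h\le W^{\theta_0}$. We obtain
$$
\int_a^sW^{\theta_0}\gtrsim R^{\theta_0}d .
$$
Each long interval that meets $(a,s)$ is contained in $[a,s]$, so $W\le Kd^{q-1}$ on $(a,s)$. Now (\ref{mass}) gives $w_2^{\theta_2}\gtrsim R^{\theta_0}d^{-(q-1)(\theta_0-\theta_2)}$. This means that
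$$
w_2\gtrsim R\,(\la/d)^{\alpha},\qquad\alpha:=(q-1)(\theta_0/\theta_2-1)\le2/7 .
$$
As $d\gtrsim\la$, we get $w_2d\gtrsim R\sqrt{\la d}$.

It remains to account for $H(a)$ when $a>0$. If $w_1(a)\le2w_1$, then $H(a)\lesssim R\la\lesssim R\sqrt{\la d}$. Otherwise we use $y_1(s)=L_{w_1}y_1(s)\le L_{w_1}y_1(a)+w_1d$ and (P3). They give $\Delta\ge y_1(a)-L_{w_1}y_1(a)\gtrsim H(a)$.

(ii) Let $\si_i:=w_i(s)$. Then $tR(s)=\tau_1\si_1+\tau_2\si_2$ and $L_{\si_i}y_i(s)=y_i(s)$. So the left side equals
$$
\sum_{i=1}^2\Big(y_i(a)-L_{\si_i}y_i(a)+\int_s^a\big((L_{\si_i}y_i)'+\tau_i\si_i\big)\Big).
$$
By (\ref{L}) and $y_i'\ge-\tau_iw_i$, the integrands are nonnegative. On long intervals they are at least $\tau_i\si_i$. This gives the term $R(s)\ell(s,a)$. The interval following $s$ is long, so $\ell(s,a)\gtrsim\la(R(s))$, which gives the term $H(s)$. Finally, either $w_1(a)\le2\si_1$ and $H(a)\lesssim H(s)$, or $y_1(a)-L_{\si_1}y_1(a)\gtrsim H(a)$ by (P3).
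\end{proof}

\subsection{Tents}

For $\beta$ and $s$ in one phase put
$$
B(\beta,s):=t\int_\beta^s\big(R(\beta)-R(v)\big)\,dv .
$$
Since $R$ decreases on the phase, $B(\beta,\cdot)$ is nonnegative and convex, and
\begin{equation}\label{three}
B(\beta,s)\ge B(\beta,\beta')+B(\beta',s)\qquad\text{if $\beta'$ lies between $\beta$ and $s$.}
\end{equation}
There is $\kappa_2=\kappa_2(q,t)>0$ such that
\begin{equation}\label{ratio}
B(\beta,s)\ge\kappa_2\big(H(\beta)+H(s)\big)\qquad\text{if }\ R(\beta)/R(s)\notin[1/8,8].
\end{equation}
Indeed, if $\beta<s$, then (P2) shows that $R\le R(\beta)/2$ on a part of $[\beta,s]$ of length $\gtrsim\la(R(\beta))$. If $s<\beta$, it shows that $R\ge R(s)/3$ on a part of $[s,\beta]$ of length $\gtrsim\la(R(s))$.

Fix $\e:=\min(\kappa_2/2,\,t\kappa^2/256)$. Let $\beta$ belong to the phase $[s_-,s_+]$, and let $\si:=R(\beta)$. The \emph{peak} $b=b(\beta)$ is the smallest point of $[s_-,\beta]$ with $B(\beta,b)\le\e H(\beta)$. The \emph{tent} $T_\beta$ is the continuous function on $[0,S_N]$ with
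$$
T_\beta'=\si\ \text{ on }[0,b],\qquad T_\beta=Y-B(\beta,\cdot)\ \text{ on }[b,s_+],\qquad T_\beta'=-t\si\ \text{ on }[s_+,S_N].
$$
By (\ref{ratio}) and Lemma \ref{prof},
\begin{equation}\label{onT}
R(b)\le8\si,\qquad\text{and}\qquad T_\beta'=\nu-t\si,\quad\nu\le t\si/2\quad\text{a.e. on }[b,s_+].
\end{equation}
In particular, $T_\beta$ is $\si$-Lipschitz. For a node $a$ define the gap $\Gamma_\beta(a):=Y(a)-T_\beta(a)$. If $a\in[b,s_+]$, then $\Gamma_\beta(a)=B(\beta,a)$.

\begin{Lemma}\label{gaps}
There is $\e_1=\e_1(q,t)\in(0,\e]$ such that the following hold for every $\beta$ in a phase and every node $a$.

{\rm(i)} If $a<b$ and $d:=b-a$, then $\Gamma_\beta(a)\gtrsim\si\min\big(d,\sqrt{\la(\si)d}\big)$.

{\rm(ii)} If $a>s_+$, then $\Gamma_\beta(a)\gtrsim B(\beta,s_+)+\si\ell(s_+,a)$.

{\rm(iii)} $\Gamma_\beta(a)\ge\e_1(H(\beta)+H(a))$, unless $a\in[b,s_+]$ and $R(\beta)/R(a)\in[1/8,8]$.

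{\rm(iv)} $\Gamma_\beta(a)\ge0$ and $Y(a)\ge\e_1H(a)$.
\end{Lemma}

\begin{proof}
We prove (i) and (ii), and show along the way that $\Gamma_\beta(a)\gtrsim H(\beta)+H(a)$ for $a\notin[b,s_+]$. Then (iii) and (iv) follow from (\ref{ratio}) and (P3). For $a<b$ we have
$$
\Gamma_\beta(a)=B(\beta,b)+Y(a)-Y(b)+\si d .
$$

\emph{Case $s_-\le a<b$.} Here $B(\beta,b)=\e H(\beta)$ and $Y(a)-Y(b)\ge\frac t2\int_a^bR$. So $\Gamma_\beta(a)\ge\e H(\beta)+\si d$. If $R(b)\ge R(a)/3$, then $H(a)\lesssim H(\beta)$ by (\ref{onT}). Otherwise $\int_a^bR\gtrsim H(a)$ by (P2).

\emph{Case $a<s_-$.} Put
$$
Z:=\si\sqrt{\la(\si)d},\qquad u:=\frac{\kappa Z}{64\si},\qquad s:=\min(\beta,b+u).
$$
We have $\si\le R\le8\si$ on $[b,s]$. Hence $Y(b)-Y(s)\le8\si u$ and $R(s)(s-b)\le8\si u$. Lemma \ref{margin}(i) at the point $s$ gives
$$
Y(a)-Y(b)+\si d\ge\kappa(Z+H(a))-16\si u-(R(s)-\si)d .
$$
If $s=\beta$, the last term vanishes. Otherwise $tu(R(s)-\si)\le B(\beta,b)\le\e\si\la(\si)$, and so
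$$
(R(s)-\si)d\le\frac{64\e Z}{t\kappa}\le\frac{\kappa Z}4 .
$$
Thus $\Gamma_\beta(a)\ge\kappa Z/2+\kappa H(a)$. By (P1), $Z\gtrsim H(\beta)$.

\emph{Case $a>s_+$.} Here
$$
\Gamma_\beta(a)=B(\beta,s_+)+\big[Y(a)-Y(s_+)+tR(s_+)(a-s_+)\big]+t(\si-R(s_+))(a-s_+).
$$
Since $\si\ge R(s_+)$, Lemma \ref{margin}(ii) shows that this is
$$
\gtrsim B(\beta,s_+)+\si\ell(s_+,a)+H(s_+)+H(a).
$$
By (\ref{ratio}), $B(\beta,s_+)+H(s_+)\gtrsim H(\beta)$.
\end{proof}

We now select finitely many tents.

\begin{Lemma}\label{net}
There is a finite set $\mathcal B$ of points of the phases with the following properties.

{\rm(i)} For each node $a>0$ there is $\beta\in\mathcal B$ with $\Gamma_\beta(a)\le\e_1H(a)/4$.

{\rm(ii)} For each node $a$ and all $\si,r>0$,
$$
\#\{\beta\in\mathcal B:\ \si\le R(\beta)<2\si,\ \ \Gamma_\beta(a)\le r\}\lesssim(1+r/\si^p)^2 .
$$
\end{Lemma}

\begin{proof}
Let $\delta:=8^{-p}\e_1/4$. In each phase $[s_-,s_+]$ start from $s_0:=s_-$. For $k=1,2,\dots$ let $\beta_k$ be the largest $\beta\in[s_{k-1},s_+]$ with $B(\beta,s_{k-1})\le\delta H(\beta)$. Then let $s_k$ be the largest $s\in[\beta_k,s_+]$ with $B(\beta_k,s)\le\delta H(\beta_k)$. Stop at the first $k\ge1$ with $s_k=s_+$.

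If $k$ is not the last index, both inequalities are equalities. In that case $s_k-\beta_k\ge\delta\la(R(s_+))$, so the process terminates. Moreover, for every index $k$ except the last,
\begin{equation}\label{sep}
B(\beta_k,\beta_{k+1})\ge\delta H(\beta_k),\qquad B(\beta_k,\beta_{k-1})\ge\delta H(\beta_k)\quad(\text{if }k\ge2).
\end{equation}
Let $\mathcal B$ consist of the points $\beta_k$ of all phases.

If $a\in[s_{k-1},s_k]$, then $B(\beta_k,a)\le\delta H(\beta_k)$ by convexity. Since $\delta\le\e<\kappa_2$, we have $a\ge b(\beta_k)$ and $H(\beta_k)\le8^pH(a)$. This proves (i).

To prove (ii), consider only the points $\beta\in\mathcal B$ with $\si\le R(\beta)<2\si$. Within a phase they have consecutive indices. So (\ref{three}) and (\ref{sep}) show that, for any point $s$ of a phase and any $v>0$,
\begin{equation}\label{count}
\#\{\beta\text{ in this phase}:\ B(\beta,s)\le v\}\lesssim1+v/\si^p .
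\end{equation}
By (P1), each phase containing such a point is immediately preceded by a long interval of length $\gtrsim\la(\si)$. Put $n:=1+r/\si^p$, and divide the points with $\Gamma_\beta(a)\le r$ into three groups.

The points with $a\in[b,s_+]$ lie in the phase of $a$. By (\ref{count}) there are $\lesssim n$ of them.

Consider the points with $s_+<a$. By Lemma \ref{gaps}(ii) and (\ref{count}), each phase contains $\lesssim n$ of them. If they occupy $k$ phases, then $\ell(s_+,a)\gtrsim(k-1)\la(\si)$ for the earliest one. Lemma \ref{gaps}(ii) then gives $k\lesssim n$. So there are $\lesssim n^2$ such points.

Consider the points with $a<b$. By Lemma \ref{gaps}(i), their peaks satisfy $b-a\lesssim n^2\la(\si)$. So the peaks are covered by $\lesssim n^2$ intervals of length $\la(\si)$. Each of these intervals meets $\lesssim1$ of the phases in question. Fix an interval and a phase, and let $s$ be the last of the corresponding peaks. For each corresponding $\beta$ there are two possibilities. Either $b(\beta)\le s\le\beta$, and then $B(\beta,s)\le\e H(\beta)$. Or $0<s-\beta\le\la(\si)$, and then $B(\beta,s)\le2\si^p$. By (\ref{count}) there are $\lesssim1$ such points $\beta$. So this group also has $\lesssim n^2$ elements.
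\end{proof}

\subsection{Proof of Theorem \ref{T1}(ii)}

In $\ell_1^{N+1}$, with basis $e_0,\dots,e_N$, put $x_{-1}:=0$ and $x_m:=\sum_{k=0}^mc_ke_k$. For $\beta\in\mathcal B$, with $\si$, $b$, $s_+$ as in the definition of $T_\beta$, let
$$
P_\beta\Big(\sum_kv_ke_k\Big):=T_\beta(0)+\sum_{k=0}^N\psi_k(v_k),
$$
where
$$
\psi_k(v):=\begin{cases}
-t\si v+2c_k^{q-2}\int_0^v\min(u_+,c_k)\,du&\text{if }I_k\subset[b,s_+],\\[3pt]
v\,\big(T_\beta(S_k)-T_\beta(S_{k-1})\big)/c_k&\text{otherwise.}
\end{cases}
$$
Each $\psi_k$ is convex, and $|\psi_k'(v)-\psi_k'(v')|\le2|v-v'|^{q-1}$. By (\ref{onT}), $|\psi_k'|\le\si$ and $\psi_k(c_k)=T_\beta(S_k)-T_\beta(S_{k-1})$. So $P_\beta$ is convex, is $R(\beta)$-Lipschitz, satisfies (\ref{sc}) with $C=2$, and $P_\beta(x_m)=T_\beta(S_m)$ for $-1\le m\le N$.

If $S_m\ge b$ and $m<N$, then $I_{m+1}$ lies either in $[b,s_+]$ or to the right of $s_+$. In both cases
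\begin{equation}\label{greedy}
\<-P_\beta'(x_m),e_{m+1}\>=tR(\beta).
\end{equation}

We apply Lemma \ref{interp} to the functions $P_\beta$ together with the zero function, whose Lipschitz constant is $0$. Put $H_m:=H(S_m)$. Let $\cN_{-1}$ consist of the zero function alone, and for $m\ge0$ let
$$
\cN_m:=\{\beta\in\mathcal B:\ \Gamma_\beta(S_m)<\e_1(H(\beta)+H_m)\}.
$$
Let $P$ be the maximum of the family. Lemmas \ref{gaps}(iv) and \ref{net}(i) give, for $-1\le m\le N$,
\begin{equation}\label{top}
\tfrac34Y(S_m)\le Y(S_m)-\e_1H_m/4\le P(x_m)\le Y(S_m).
\end{equation}
At $x_m$, every function $P_i$ outside $\cN_m$ lies at least $\e_1(\si_i^p+H_m)$ below $Y(S_m)$. For the zero function this is Lemma \ref{gaps}(iv), and for $m=-1$ it is Lemma \ref{gaps}(iii). By (\ref{top}), the gap of such a function measured from $P(x_m)$ is at least $3/4$ of its gap measured from $Y(S_m)$. This proves (b), and shows that $P(x_m)$ is attained in $\cN_m$.

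Let $m\ge0$ and $\beta\in\cN_m$. By Lemma \ref{gaps}(iii), $S_m\ge b(\beta)$ and $R(\beta)/R(S_m)\in[1/8,8]$. Lemma \ref{net}(ii) then gives $|\cN_m|\lesssim1$. This proves (a).

Every $\beta$ that occurs in the sum in (c) has $H(\beta)\lesssim r$. By Lemma \ref{net}(ii) this sum is
$$
\lesssim\sum_{k\in\mathbb Z:\ 2^{kp}\lesssim r}(1+r2^{-kp})^2\,2^{4kp}\lesssim r^4 .
$$
So Lemma \ref{interp} applies with $\Lambda=\Lambda(q,t)$.

The resulting function $E$ is nonnegative, and $E(0)=0$ because $H_{-1}=0$. By (\ref{top}) and (\ref{Yz}), $E(x_m)\ge z_m/4$. For $0\le m<N$ we have $E'(x_m)=\sum_{\beta\in\cN_m}\pi_\beta P_\beta'(x_m)$ with a probability vector $\pi$. By (\ref{greedy}),
\begin{equation}\label{real}
\<-E'(x_m),e_{m+1}\>=t\sum_\beta\pi_\beta R(\beta)\ge t\,|\<E'(x_m),e_k\>|\qquad\text{for all }k .
\end{equation}
Put $E_N(x):=c\gamma E(x+e_0)$, with $c=c(q,t)>0$ chosen so that $E_N\in\cE(q,\gamma)$. This function has bounded level sets and attains its minimum $0$ at $-e_0\in\D$. By (\ref{real}), the points $G_m=\sum_{k=1}^mc_ke_k$, $m\le N$, form a realization of the GGA($t,\C$), and $E_N(G_m)\ge c\gamma z_m/4$. This proves the finite dimensional statement.

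Now regard $E_N$ as a function on $\ell_1$ that depends on the first $N+1$ coordinates. By (\ref{smooth}), $0\le E_N(x)\le2\gamma\|x+e_0\|^q$. So the $E_N$ are uniformly Lipschitz on bounded sets. As $\ell_1$ is separable, a subsequence converges pointwise to some $E_\infty\in\cE(q,\gamma)$. By (\ref{smooth}), difference quotients approximate directional derivatives uniformly in $N$, so the directional derivatives converge as well. Hence the greedy inequalities, the bounds $E_N(G_m)\ge c\gamma z_m/4$, and the relation $E_N(-e_0)=\min E_N=0$ all pass to $E_\infty$. \qed

\section{Convergence of the GGA($t,\C$)}

\begin{proof}[Proof of Theorem \ref{T2}]
Necessity follows from Theorem \ref{T1}(ii). Suppose that $z_m\to0$. By Theorem \ref{T4}, $\limsup E(G_m)\le E(f)$ for every $f$ in the span of $\D$. This span is dense and $E$ is continuous, so $E(G_m)\to\inf E$.
\end{proof}

In the lower estimate of Theorem \ref{T3} keep only the term with $S_m\le2^n<2S_m$. This gives
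\begin{equation}\label{one}
z_m\gtrsim S_m^{-t}u^{q-1}\Big(\sum_{0\le k\le m,\ c_k\ge u}c_k\Big)^{1+t}\qquad\text{for every }u>0 .
\end{equation}

\begin{proof}[Proof of Corollary \ref{C1}]
Each block has length between $1$ and $2$. At the end of the $k$th block, (\ref{one}) with $u=k^{-\alpha}$ gives $z_m\gtrsim k^{1-\alpha(q+t)}$. So the condition is necessary.

Let $\alpha(q+t)>1$, and choose $\beta\in(\theta,1)$ with $\beta\le\alpha\theta(q+t)$. The integral of $\nu^\theta$ over the $k$th block equals $k^{-\alpha\theta(q+t)}+2^{-k\theta(q-1)}=O(k^{-\beta})$. Hence, if $S_m$ lies in the $k$th block,
$$
\int_{J_n}\nu^\theta=O\big(\min(2^n,k)\,k^{-\beta}\big),\qquad n\ge0 .
$$
In the upper estimate of Theorem \ref{T3}, the terms with $n\ge0$ therefore add up to $O(k^{1-\beta(1+t)})$. The terms with $n<0$ add up to at most $\sup_{J_0}\nu$. Both quantities tend to zero. For the last claim take $\alpha=1/(q+t_0)$.
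\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $\C$ be as in the first claim. Define $\tilde z_{-1}:=0$ and $(1+tc_m/S_m)\tilde z_m=\tilde z_{m-1}+c_m^q$. The numbers $v_m:=\tilde z_m/S_m$ satisfy $v_0=\theta$ and
$$
\big(S_{m-1}+(1+t)c_m\big)v_m=S_{m-1}v_{m-1}+(1+t)c_m\cdot\theta c_m^{q-1}.
$$
By induction, $\theta c_m^{q-1}\le v_m\le v_{m-1}$. So $\tilde z_i\ge v_mS_i$ for $i<m$, and the maximum in (\ref{rec}), computed for $\tilde z$, is attained at $i=-1$. Hence $z_m=\tilde z_m$. Since $c_j/S_j\le1/(j+1)$, we have $\prod_{j=k}^m(1+tc_j/S_j)\asymp(S_m/S_k)^t$. This gives the formula for $z_m$.

We have $z_m\gtrsim S_m^{-t}$ and $z_m=v_mS_m\ge\theta mc_m^q$. So the two conditions are necessary. Conversely, they imply $S_m\to\infty$ and $S_k=o(k^{1-1/q})$, whence $S_kc_k^{q-1}\to0$. Since $\sum_{k\le m}S_k^{t-1}c_k\le S_m^t/t$, we conclude that $z_m\to0$.

Finally, let $\C$ be arbitrary. Applying (\ref{one}) with $u=1$ and with $u=S_m/(2m+2)$, we get
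$$
z_m\gtrsim\max\big(S_m^{-t},\ S_m^q(m+1)^{1-q}\big)\ge(m+1)^{-t(q-1)/(q+t)} ,
$$
which is the last claim.
\end{proof}

\end{document}
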